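# Sharp Bounds on Angles and Spikes in the Slow Convergence of ADMM for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang and Yang observed that when the alternating direction method of multipliers (ADMM) stalls on a semidefinite program (SDP), the angle between consecutive iterate differences is small apart from sparse spikes. They explained this through a second-order limit map. We ask how small the angles must be, and how sparse the spikes.

Firm nonexpansiveness allows only $O(\vartheta^{-2})$ angles above $\vartheta$ while the residual falls by a bounded factor. We construct sublinearly convergent trajectories that attain this order in every late window $[k,2k)$. The constructions use a fixed penalty parameter, satisfy both Slater conditions, and work on open sets of block-diagonal initial points.

(i) For each sufficiently small $\vartheta$, there is an $11\times11$ SDP with a strictly complementary solution on which every late window contains $\Theta(\vartheta^{-2})$ angles of size at least $\vartheta$.

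(ii) On one $6\times6$ SDP of singularity degree two, the iterates follow a helix. The angle is asymptotic to $(2k)^{-1/2}$ on a set of density one, and a spike of height $\Theta(k^{-1/4})$ occurs about every $\pi\sqrt k$ iterations.

In both cases the rank of the iterates never settles. In the second, no semialgebraic map on the cone of stalled directions predicts the iterate differences with asymptotic relative error below $1/\sqrt2$.

## 1 Introduction

We work with the primal–dual pair of SDPs

$$\min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\},\qquad \max\{b^{\mathsf T}y:\mathcal A^*y+S=C,\ S\succeq0\}.\tag{1}$$

The linear map $\mathcal A$ is surjective, and a Karush–Kuhn–Tucker (KKT) point is assumed to exist.

**ADMM for SDP.** With a fixed penalty $\sigma$, ADMM [12] is a fixed-point iteration in $Z=X-\sigma S$. It depends on $\sigma$ only through $\sigma C$, so we take $\sigma=1$. Let $\mathcal P$ be the orthogonal projector onto the range of $\mathcal A^*$, let $\mathcal P^\perp=\mathrm{Id}-\mathcal P$, and let $\mathcal A\widetilde X=b$. Then $Z^{(k+1)}=T(Z^{(k)})$, where

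$$T(Z)=Z-\mathcal P(X-\widetilde X)+\mathcal P^\perp(S-C),\qquad X=\Pi_+(Z),\quad S=\Pi_+(-Z),\tag{2}$$

and $\Pi_+$ projects onto the positive semidefinite cone.

This is a Douglas–Rachford map. It is therefore firmly nonexpansive, and its iterates converge to a fixed point [9]. The fixed points are the matrices $\bar Z=\bar X-\bar S$ formed from KKT pairs. With $|Z|=X+S$, we can rewrite (2) as

$$T(Z)-\bar Z=\mathcal P^\perp(|Z|-|\bar Z|)-(S-\bar S).\tag{3}$$

**One-dimensional criteria.** Put $\Delta_k=Z^{(k+1)}-Z^{(k)}$. We follow the residual $\|\Delta_k\|$, the angle $\theta_k=\angle(\Delta_k,\Delta_{k+1})$, and the count

$$N(k,\vartheta)=\#\{j:\ k\le j<2k,\ \theta_j\ge\vartheta\}.$$

### 1.1 ADMM for SDP: Small Angles and Sparse Spikes

Kang and Yang [1] found that on hard benchmark problems $\theta_k$ stays small for long periods and occasionally jumps. Their explanation uses the cone of stalled directions

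$$\mathcal C(\bar Z)=\{H:T'(\bar Z;H)=H\}.$$

When a strictly complementary solution exists, they construct a limit map $\phi(\bar Z;\cdot)$ on this cone and propose the model

$$\Delta_k\approx\tfrac12\phi(\bar Z;Z^{(k)}-\bar Z).\tag{4}$$

They prove that $\phi$ is continuous outside a null set. They attribute small angles to its continuity, and spikes to its discontinuities.

This account gives no rate for the angles and no count of the spikes. It also leaves open whether spikes eventually stop. For singularity degree greater than one, [1, §12] asks which order of expansion and which limit map should replace (4).

### 1.2 Contributions

An elementary inequality (Proposition 1) gives $N(k,\vartheta)=O(\vartheta^{-2})$ whenever $\|\Delta_k\|/\|\Delta_{2k}\|$ is bounded. Our results are matching lower bounds at three scales.

**Spikes of fixed height under strict complementarity.** For every sufficiently small $\vartheta$, Theorem 2 gives an SDP satisfying the assumptions of [1] and an open set of initial points with

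$$\|\Delta_k\|=\Theta(k^{-2}),\qquad N(k,\vartheta)=\Theta(\vartheta^{-2})\quad\text{for all large }k.$$

The constants in the second estimate are absolute. Most of the other angles are $O(1/k)$.

**A helix at singularity degree two.** On one fixed SDP and an open set of initial points, Theorem 1 attains the bound at both $\vartheta\asymp k^{-1/4}$ and $\vartheta\asymp k^{-1/2}$. The second scale is the smallest at which the bound says anything. The rank of $X^{(j)}$ changes $\Omega(\sqrt k)$ times up to iteration $k$.

**An obstruction to limit maps of any order.** Along these helices, $\Delta_k$ is not asymptotic to any semialgebraic function of the component of $Z^{(k)}-\bar Z$ in $\mathcal C(\bar Z)$. The best asymptotic relative error is exactly $1/\sqrt2$ (Corollary 1).

### 1.3 Limitations

The examples are analyzed for $\sigma=1$. Dividing $C$ by $\sigma$ transfers them to any other prescribed penalty, but we do not treat penalty updates.

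The SDPs are block diagonal, and openness always refers to the space of block-diagonal matrices. They take the form (1) once the off-block entries are constrained to vanish, and $T$ then preserves block-diagonality.

The instance in Theorem 2 depends on $\vartheta$. We make no claim about the mechanism at work in particular benchmark problems.

**Scope and interpretation.** The subsections titled "Discussion" are informal, and no proof depends on them.

### 1.4 Notation

Matrix norms are Frobenius norms. We write $(a)_+=\max\{a,0\}$, $E=\operatorname{diag}(0,1)$, $J=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $\Delta_k^2=\Delta_{k+1}-\Delta_k$. The $i$th diagonal block of $Z$ is $Z_i$. A superscript $+$ marks the value of a quantity at the next iteration. The relation $a_k\sim a_k'$ means $a_k/a_k'\to1$.

### 1.5 Outline

§2 reviews earlier work, and §3 proves the upper bound. §4 analyzes a planar recurrence to which both examples reduce. The examples occupy §5 and §6. §7 lists open problems, and §8 concludes.

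## 2 Related Work

**Trajectories of splitting methods.** Poon and Liang [6] used the same angle to distinguish straight and spiral ADMM trajectories. They assume a nondegeneracy condition, under which the iteration can be linearized at its limit. For two subspaces, the Douglas–Rachford rate is the cosine of the Friedrichs angle [7]. In particular, two lines meeting at a small angle $\vartheta$ produce about $\vartheta^{-2}$ turns before the residual halves. That example converges linearly, so it does not address late windows of one slow trajectory.

**Local convergence and rank identification.** When the limit is strictly complementary, ADMM identifies the rank and converges linearly [3]; see [4, 5] for other cones and methods. Identification for degenerate primal–dual problems is studied in [8]. Our trajectories converge to points that are not strictly complementary.

**Slow convergence.** The closest work is [1]. Its sequel [2] certifies slow regions by comparing nearby problem instances. Jiang [5] gives a $3\times3$ SDP on which the primal–dual hybrid gradient method has primal error of exact order $k^{-1/2}$. Our first example has the same error order and uses nested squares of the kind found in Sturm's work on error bounds [10]. What we add is an oscillation that persists during the slow convergence. We know of no earlier lower bounds for the angles or spikes of a sublinearly convergent ADMM trajectory.

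**Discrete oscillators.** The conserved quadratic form used in §4 is the standard modified energy of the symplectic Euler method [11].

## 3 A Turning Bound for ADMM

Every turn reduces the residual. This is an immediate consequence of firm nonexpansiveness, and we do not claim it as new.

**Proposition 1 (Turning bound).** *If $k<l$ and $\Delta_l\ne0$, then*

$$\sum_{j=k}^{l-1}\theta_j^2\le2\log\frac{\|\Delta_k\|}{\|\Delta_l\|}.\tag{5}$$

*In particular, $N(k,\vartheta)\le2\vartheta^{-2}\log(\|\Delta_k\|/\|\Delta_{2k}\|)$ whenever $\Delta_{2k}\neq0$.*

*Proof.* Firm nonexpansiveness at the points $Z^{(j)}$ and $Z^{(j+1)}$ reads $\|\Delta_{j+1}\|^2\le\langle\Delta_{j+1},\Delta_j\rangle$. Hence $\theta_j<\pi/2$ and

$$\|\Delta_{j+1}\|/\|\Delta_j\|\le\cos\theta_j\le e^{-\theta_j^2/2}.$$

Multiply these inequalities. ∎

The next lemma controls stretches during which no eigenvalue changes sign.

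**Lemma 1 (Smooth stretches).** *Let $\widehat T$ be $C^2$ near a fixed point $\bar Z$ of $T$. Suppose that $\widehat T=T$ on an open set $\Omega$ whose closure contains $\bar Z$. Let $L=D\widehat T(\bar Z)$, and let $\Pi$ be the orthogonal projector onto $\operatorname{Fix}(L)^\perp$. Then $\Pi L=L\Pi$ and $\|L\Pi\|_{\rm op}<1$. If $Z^{(k)},Z^{(k+1)},Z^{(k+2)}\in\Omega$ are close to $\bar Z$, then*

$$\begin{aligned}\Delta_{k+1}&=L\Delta_k+O\big(\|Z^{(k)}-\bar Z\|\,\|\Delta_k\|\big),\\ \Delta^2_{k+1}&=L\Delta_k^2+O\big(\|Z^{(k)}-\bar Z\|\,\|\Delta_k^2\|+\|\Delta_k\|^2\big).\end{aligned}$$

*Proof.* As a limit of Jacobians of $T$, the map $L$ satisfies $\|LH\|^2+\|H-LH\|^2\le\|H\|^2$. A linear nonexpansive map has the same fixed points as its adjoint, so $L$ commutes with $\Pi$. Compactness of the unit sphere then gives $\|L\Pi\|_{\rm op}<1$.

Put $L_k=\int_0^1D\widehat T(Z^{(k)}+\tau\Delta_k)\,d\tau$. Then

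$$\Delta_{k+1}=L_k\Delta_k,\qquad \Delta_{k+1}^2=L_{k+1}\Delta_k^2+(L_{k+1}-L_k)\Delta_k.$$

The estimates follow because $D\widehat T$ is locally Lipschitz and both $\|\Delta_k\|$ and $\|Z^{(k)}-\bar Z\|$ are nonincreasing. ∎

## 4 A Discrete Oscillator between Two Walls

Define

$$\nu(x)=(|x|-1)_+,\qquad \psi(x)=\tfrac12\big[(1+x)_+-(1-x)_+\big]=x-\tfrac12\operatorname{sgn}(x)\,\nu(x).$$

We study a rotation with step $h$ that slowly gains energy and loses it at the walls $x=\pm1$.

**Setting.** Fix $M\ge1$ and real numbers $\gamma_1,\gamma_2$ with $\gamma=\gamma_1+\gamma_2>0$. Let $\varepsilon,\delta>0$ and $0<h\le M\varepsilon$. In this section, implied constants depend only on $M,\gamma_1,\gamma_2$, and $o(1)$ tends to zero uniformly as $(\varepsilon,\delta)\to0$.

Let $(x_j,y_j,h_j)$ be a sequence with $h_0=h$, and write $\nu_j=\nu(x_j)$. Call $j$ *admissible* if $jh\le4$ and if $x_i^2+y_i^2\le4$ and $\nu_i\le h$ for all $i\le j$. We assume that every admissible $j$ satisfies

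$$\begin{aligned}y_{j+1}&=y_j-h_j\psi(x_j)+\varepsilon h(\gamma_1y_j+e_j),\\ x_{j+1}&=\psi(x_j)+h_jy_{j+1}+\varepsilon h(\gamma_2x_j+e_j'),\\ |h_{j+1}-h_j|&\le M\varepsilon h^2.\end{aligned}\tag{6}$$

Here $|e_j|+|e_j'|\le M$ always, and $|e_j|+|e_j'|\le\delta$ when $|x_j|\le1-\delta$. We also assume the *take-off condition*

$$-\varepsilon^{5/4}\le x_0-1\le\varepsilon^{1/4}h,\qquad|y_0|\le2h.\tag{7}$$

**Lemma 2 (One bounce).** *For small $\varepsilon$ and $\delta$, there are admissible indices $m$ and $\ell\ge m+2$ such that $mh$ and $\ell h$ both equal $\pi+O(\sqrt\varepsilon)$, and the following hold.*

*(a) For $j\le\ell$, we have $x_j^2+y_j^2=1+O(\varepsilon)$ and $(x_j,y_j)=(\cos jh,-\sin jh)+O(\sqrt\varepsilon)$.*

*(b) We have $-O(\varepsilon^{3/2})\le-x_\ell-1\le O(\varepsilon h)$ and $|y_\ell|\le(1+o(1))h$.*

*(c) Put $v_*=\sqrt{\pi\gamma\varepsilon}$. For some $\lambda\in[0,1]$, the values of $(x_j-x_{j+1})/(hv_*)$ at $j=m-1,m,m+1$ are, up to $o(1)$,*

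$$1,\qquad1-\lambda/2,\qquad1/2-\lambda/4.$$

*Moreover, $\nu_{m+1}\ge(1-o(1))hv_*$.*

*(d) For $j\le\ell$, we have $\nu_j\le\nu_0+O(h\sqrt\varepsilon)$. The difference $\nu_{j+1}-\nu_j$ is $O(\nu_0+\varepsilon h)$ for $j<m-1$, and is $O(\varepsilon h+2^{m-j}h\sqrt\varepsilon)$ for $m-1\le j<\ell$.*

We call $m$ the *impact*. By (b), the point $(-x_\ell,-y_\ell)$ satisfies (7), even if $h$ and $\varepsilon$ are multiplied by $1+o(1)$. Since $\psi$ is odd, the lemma can be applied repeatedly.

*Proof.* On admissible indices, $h_j=h(1+O(\varepsilon))$.

(i) *Flight.* Consider the indices $j\le\pi/h$ such that $x_i>-1$ for all $i<j$. We show by induction that they are admissible and satisfy $\sum_{i<j}\nu_i\le\varepsilon$.

By (6), an admissible step multiplies $x_j-\mathrm iy_j$ by $e^{\mathrm ih}$, with an additive error $O(\varepsilon h+\nu_j)$. So admissibility of $j-1$ and the bound on the sum give

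$$x_j-\mathrm iy_j=e^{\mathrm ijh}+O(\varepsilon).\tag{8}$$

Since $\psi(x)-1\le\frac12(x-1)_+$, we also have

$$(x_j-1)_+\le\tfrac12(x_{j-1}-1)_++\big(-h\sin jh+O(\varepsilon h)\big)_+.$$

For $jh\le2$, the last term is $O(\varepsilon h)$, and it vanishes unless $jh=O(\varepsilon)$. For $2\le jh\le\pi$, (8) gives $x_j<0$. Thus $(x_j-1)_+\le\nu_0+O(\varepsilon h)$, and the sum of these quantities is at most $2\nu_0+O(\varepsilon^2)=O(\varepsilon^{5/4})$.

If $x_j\le-1$, then (8) gives $jh=\pi-O(\sqrt\varepsilon)$ and $y_j=O(\sqrt\varepsilon)$. In that case $\nu_j\le x_{j-1}-x_j=O(h\sqrt\varepsilon)$. Hence $j$ is admissible in every case, and the induction closes.

(ii) *Speed at impact.* Put $\mathcal E_j=x_j^2+y_j^2-h_jx_jy_j$. The linear map $y^+=y-h_jx$, $x^+=x+h_jy^+$ preserves this quadratic form. Therefore

$$\mathcal E_{j+1}-\mathcal E_j=2\varepsilon h(\gamma_2x_j^2+\gamma_1y_j^2)+O\big(\varepsilon h(|e_j|+|e_j'|+h)+\nu_j\big).$$

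By (8), only $O(\sqrt{\delta+\varepsilon}/h)$ flight indices have $|x_j|>1-\delta$. The errors thus sum to $o(\varepsilon)$. Also $\mathcal E_0=1+O(\varepsilon^{5/4})$. Summing the main term with (8), we obtain

$$x_j^2+y_j^2=1+(\pi\gamma+o(1))\varepsilon\tag{9}$$

at every index from (i) with $jh=\pi-O(\sqrt\varepsilon)$.

If the flight lasts until $j=\lfloor\pi/h\rfloor$, then $y_j=O(\varepsilon)$, and (9) forces $x_j<-1$. So there is a first index $m\le\pi/h$ with $x_m\le-1$. There $x_m=-1+O(h\sqrt\varepsilon)$, and (8) gives $y_m\le O(\varepsilon)$. It follows from (9) that $y_m=-(1+o(1))v_*$.

(iii) *Contact.* Put $n_j=-1-x_j$. While $j$ is admissible and $|n_j|\le\varepsilon$, we have $\nu_j=(n_j)_+$ and

$$n_{j+1}=n_j-\tfrac12\nu_j-hy_j+O(\varepsilon h),\qquad y_{j+1}=y_j+h(1+O(\varepsilon)).\tag{10}$$

Let $\ell$ be the first index after $m$ with $y_\ell\ge0$. Before $\ell$, (10) gives

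$$\nu_{j+1}\le\tfrac12\nu_j+O(h\sqrt\varepsilon),\qquad\min\{n_{j+1},0\}\ge\min\{n_j,0\}-O(\varepsilon h).$$

At most $O(\sqrt\varepsilon/h)$ such steps can occur. By induction, $-O(\varepsilon^{3/2})\le n_j\le O(h\sqrt\varepsilon)$ up to $\ell$. So (10) remains valid, and $\ell-m=(1+o(1))v_*/h$. Together with (8), this proves (a).

We claim that

$$\nu_{j+1}=\tfrac12\nu_j-hy_j+O(\varepsilon h)\qquad(m\le j<\ell).$$

If $n_j\ge0$, this follows from (10) and $y_j<0$. If $n_j<0$, then $n$ changed sign at an earlier contact step, which requires $|y|=O(\varepsilon)$ at that step. Since $|y|$ decreases, both sides of the claim are then $O(\varepsilon h)$.

By the claim, each step halves $\nu_j+2hy_j$ up to an error $O(\varepsilon h)$. Hence

$$\nu_j+2hy_j=O(\varepsilon h+2^{m-j}h\sqrt\varepsilon).$$

As $\nu_{j+1}-\nu_j=-\frac12(\nu_j+2hy_j)+O(\varepsilon h)$, this and (i) prove (d). Since $\ell-m=\Omega(\varepsilon^{-1/2})$, we also get $\nu_\ell=O(\varepsilon h)$, which completes (b).

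Finally, $\nu_{m-1}=0$ and $0\le\nu_m\le x_{m-1}-x_m=(1+o(1))hv_*$. Write $\nu_m=(\lambda+o(1))hv_*$ with $\lambda\in[0,1]$. The claim gives $\nu_{m+1}=(1+\lambda/2+o(1))hv_*$. Substituting these three values in (10) proves (c). ∎

## 5 Example I: A Helix at Singularity Degree Two

**SDP data.** We describe the affine space $\{\mathcal AX=b\}$ by free parameters $r_i$:

$$\text{minimize }(X_3)_{22},\qquad X_1=\begin{bmatrix}1&r_1\\r_1&r_3\end{bmatrix},\quad X_2=\begin{bmatrix}1&r_2\\r_2&r_3\end{bmatrix},\quad X_3=\begin{bmatrix}1&r_3\\r_3&r_4\end{bmatrix},\quad X\succeq0.\tag{SDP-I}$$

Thus $C=(0,0,E)$, and the problem amounts to minimizing $\max\{r_1^4,r_2^4\}$. The only primal solution $\bar X$ is $r=0$. The primal is strictly feasible, and so is the dual, because the primal solution set is nonempty and bounded.

A positive semidefinite matrix complementary to $\bar X$ has the form $(s_1E,s_2E,s_3E)$. Dual feasibility requires $s_1+s_2=0$ and $s_3=1$. So $\bar S=C$ is the only dual solution, and strict complementarity fails. One facial reduction step on the optimal set gives $r_4=0$, and a second gives $r_3=0$. The singularity degree is therefore two.

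Let $w_1,w_2$ be the off-diagonal entries of $Z_1,Z_2$.

**Theorem 1 (Helical convergence).** *Fix $\alpha\in(0,1)$. Let $Z^{(0)}$ be block diagonal and sufficiently close to $\bar Z$, depending only on $\alpha$. Suppose that its entries satisfy*

$$0<\min\{|w_1|,|w_2|\}\le\alpha\max\{|w_1|,|w_2|\}.$$

*Then iteration (2) for (SDP-I) has the following properties.*

1. *$\|Z^{(k)}-\bar Z\|\sim\sqrt{2/k}$ and $\|\Delta_k\|\sim k^{-3/2}$. The limit points of $\Delta_k/\|\Delta_k\|$ form a circle, and $\angle(\Delta_k,\bar Z-Z^{(k)})\to\pi/4$.*
2. *$\theta_k\sim(2k)^{-1/2}$ along a set of indices of density one.*
3. *There are indices $m_1<m_2<\cdots$ with $m_{j+1}-m_j\sim\pi\sqrt{m_j}$ such that*
$$\max\{\theta_{m_j-1},\theta_{m_j}\}\ge\big(\sqrt\pi/6-o(1)\big)m_j^{-1/4}.$$
*For $m_j-1\le k<m_{j+1}-1$, we have $\theta_k=O\big(k^{-1/2}+(3/4)^{k-m_j}k^{-1/4}\big)$.*
4. *The rank of $X^{(k)}$ is $4$ at $k=m_j+1$, and is $3$ at some index between $m_j$ and $m_{j+1}$.*

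Item 3 gives $m_j\sim(\pi j/2)^2$. Combining the theorem with Proposition 1, we obtain

$$N\big(k,\tfrac13k^{-1/2}\big)=\Theta(k),\qquad N\big(k,\tfrac15k^{-1/4}\big)=\Theta(\sqrt k).$$

In particular, the exponent $2$ in (5) cannot be lowered, even with a constant depending on the trajectory.

The iteration commutes with exchanging the first two blocks and with changing the sign of either $w_i$. We may therefore assume that initially $0<w_2\le\alpha w_1$.

### 5.1 One ADMM Step

Near $\bar Z$, write

$$Z_i=\begin{bmatrix}1-p_i&w_i\\w_i&\zeta_i\end{bmatrix}\quad(i=1,2),\qquad Z_3=\operatorname{diag}(1,-1)+G,\qquad v=G_{12}.$$

Let $-\beta_i$ be the eigenvalue of $Z_i$ near zero, with eigenvector $(-\tau_i,1)$, and put $b_i=(\beta_i)_+$. The eigenvalue equation gives

$$\tau_i=\frac{w_i}{1-p_i+\beta_i},\qquad\beta_i=w_i\tau_i-\zeta_i,\qquad S_i=\frac{b_i}{1+\tau_i^2}\begin{bmatrix}\tau_i^2&-\tau_i\\-\tau_i&1\end{bmatrix}.\tag{11}$$

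The third block is nonsingular. Up to $O(\|G\|^2)$,

$$X_3=\begin{bmatrix}1+G_{11}&v/2\\v/2&0\end{bmatrix},\qquad S_3=\begin{bmatrix}0&-v/2\\-v/2&1-G_{22}\end{bmatrix}.$$

The matrices $\partial X/\partial r_i$ form an orthogonal basis of $\ker\mathcal A$. Put $W=\partial X/\partial r_3$ and $\eta=\langle W,|Z|-|\bar Z|\rangle/\|W\|^2$. Then (3) yields

$$p_i^+=(S_i)_{11},\qquad\zeta_i^+=\eta-(S_i)_{22},\qquad G^+=(\eta+v/2)J+O(\|G\|^2).\tag{12}$$

Since $W=(E,E,J)$, it also yields

$$w_i^+=w_i+(S_i)_{12},\qquad4\eta=\sum_{i=1}^2\big(\zeta_i+2(S_i)_{22}\big)+O(\|G\|^2).\tag{13}$$

Introduce half-sums and half-differences by

$$w_{1,2}^2=u\pm D,\qquad\beta_{1,2}=s\pm c,\qquad b_{1,2}=\bar b\pm\tilde b.$$

Then $|\beta_1|+|\beta_2|=4\bar b-2s$. Both $\bar b$ and $\tilde b$ are Lipschitz functions of $(s,c)$, and for $s>0$,

$$\tilde b=s\,\psi(c/s),\qquad\bar b=s+\tfrac12(|c|-s)_+.\tag{14}$$

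### 5.2 Reduction to the Oscillator

Set

$$h=\sqrt{2u},\qquad x=c/u,\qquad y=D/(uh),\qquad\nu=\nu(x).$$

**Lemma 3 (Normal form for Example I).** *Under the hypotheses of Theorem 1, there is an iteration at which $x=1+O(h^2)$ and $|y|\le2h$. From that iteration on, $w_1,w_2>0$ and*

$$s=u+O(u^2),\qquad p_i=O(u^2),\qquad|c|+\|G\|=O(u).\tag{15}$$

*Whenever also $x^2+y^2\le4$, we have*

$$\begin{aligned}u^+/u&=1-(1+\nu/2)h^2+O(h^3),\\ y^+&=y-h\psi(x)+\tfrac12(1+\nu/2)h^2y+O(h^3),\\ x^+&=\psi(x)+hy^++O(h^2).\end{aligned}\tag{16}$$

*The last error is $O(h^3)$ if $|x|\le1-h$.*

*Proof.* By nonexpansiveness, all iterates remain as close to $\bar Z$ as $Z^{(0)}$ is.

(i) *Fast variables.* Put $F=100|s|+10|c|+\|G\|+|p_1|+|p_2|$ and $\rho=F+u$. Equations (11)–(13) give

$$w_i^+=w_i\big(1-b_i(1+O(\rho))\big),\qquad p_i^+=O(\rho^2).$$

Up to $O(\rho^2)$, they also give $\zeta_i=w_i^2-\beta_i$ and $\beta_i^+=b_i-\eta+w_i^2$. Therefore, with the same error,

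$$\eta=\bar b+\tfrac12(u-s),\qquad s^+=\tfrac12(s+u),\qquad c^+=\tilde b+D.\tag{17}$$

Both $|\tilde b|$ and $|\bar b-s/2|$ are at most $(|s|+|c|)/2$. Hence

$$F^+\le56|s|+6|c|+\tfrac12\|G\|+O(u+\rho^2)\le\tfrac23F+O(u).\tag{18}$$

Each $w_i$ stays positive, and $0.9u\le u^+\le u$. It follows that $F^+/u^+\le\frac34F/u+O(1)$.

Let $F_0,u_0$ be the initial values. After $O(\log(1/u_0))$ steps we have $F=O(u)$. From then on, $(s-u)^+=\frac12(s-u)+O(u^2)$, so (15) holds after $O(\log(1/u_0))$ further steps.

During all these steps, each $w_i$ changes by a factor $1-O(F_0+u_0\log(1/u_0))$. At their end, $\chi=D/u$ is therefore still bounded below by a positive constant depending on $\alpha$.

(ii) *Slow variables.* Under (15), expanding (11)–(13) one order further gives

$$(w_i^+)^2=w_i^2(1-2b_i)+O(u^3),\qquad\beta_i^+=b_i-\eta+(w_i^+)^2-w_i^2(b_i+\beta_i^+)+O(u^3).$$

Thus, up to $O(u^3)$,

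$$\begin{aligned}u^+&=u-2u\bar b-2D\tilde b,\\ D^+&=D-2u\tilde b-2D\bar b,\\ c^+&=\tilde b+D^+-u(\tilde b+c^+)-D(\bar b+s^+).\end{aligned}\tag{19}$$

By (14) and (15), we have $\tilde b=u\psi(x)+O(u^2)$ and $\bar b=u(1+\nu/2)+O(u^2)$. If $|x|\le1-h$, then $\tilde b=ux$ exactly.

When $y$ is bounded, $D=O(h^3)$, and the last line of (19) becomes $c^+=(1-h^2)\tilde b+D^++O(h^5)$. Dividing $D^+$ by $u^+h^+$ and $c^+$ by $u^+$ proves (16).

(iii) *The first take-off.* Without any bound on $y$, (19) gives

$$x^+=\psi(x)+\chi+O(u),\qquad\chi^+=\chi+O(u).$$

At the end of (i), $x$ is bounded and $\chi$ is bounded away from zero. Since $\psi(x)\ge x$ for $x\le1$, we reach $x\ge1$ within a number of steps depending only on $\alpha$.

Let $K_1$ be a large absolute constant. As long as $\chi\ge K_1u$, the inequality $x\ge1$ persists, and

$$(x-1-2\chi)^+=\tfrac12(x-1-2\chi)+O(u).$$

After $O(\log(1/u_0))$ steps, during which $\chi$ stays bounded away from zero, we have $x=1+2\chi+O(u)$. The implied constant does not depend on $K_1$.

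For large $K_1$, it follows that $\beta_2=s-ux<0$ while $\chi\ge K_1u$. During this time $w_2$ is a nonzero constant. Since $Z^{(k)}\to\bar Z$, the inequality $\chi\ge K_1u$ must eventually fail.

At its first failure, $0<\chi=O(u)$ and $x=1+O(u)$. By (19), each of the next steps lowers $\chi$ by $2u+O(u^2)$. After a bounded number of them, we reach $-3u\le\chi\le0$ with $x=1+O(u)$. At that iteration $|y|=|\chi|/h\le2h$. ∎

### 5.3 Proof of Theorem 1

Starting from the iteration supplied by Lemma 3, apply Lemma 2 repeatedly. At each take-off use

$$\varepsilon=h,\qquad\delta=\sqrt h,\qquad\gamma_1=\tfrac12,\qquad\gamma_2=0.$$

Equation (16) verifies (6), and $\nu=O(h^2)$ at every take-off. By (16), $1/u^+-1/u\to2$. Thus $u\sim1/(2k)$ and $h\sim k^{-1/2}$, and the impacts satisfy $m_{j+1}-m_j\sim\pi\sqrt{m_j}$.

(i) *Increments.* Define orthonormal matrices

$$U_0=\tfrac12(J,J,0),\qquad U_1=\tfrac12(J,-J,0),\qquad U_2=\tfrac1{\sqrt2}(E,-E,0).$$

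The $U_0$ and $U_1$ components of $\Delta_k$ are the sum and the difference of the increments of $w_1,w_2$. Since $w_{1,2}=\sqrt{u(1\pm hy)}$,

$$w_{1,2}^+-w_{1,2}=-u^{3/2}\big(1\pm\tfrac12hy\big)\big(1+\tfrac12\nu\pm\psi(x)\big)+O(h^5).\tag{20}$$

By (11) and (12),

$$\zeta_i^+-\zeta_i=\eta-w_i^2(1-\beta_i-b_i)-(b_i-\beta_i)+O(u^3).$$

Taking the difference over $i$ gives

$$\langle\Delta_k,U_2\rangle=-\sqrt2\,u\big(hy+\psi(x)-x\big)+O(h^4)=-\sqrt2\,u(x^+-x)+O(h^4).\tag{21}$$

When $|x|\le1-h$, we have $b_i=\beta_i$, and the same computation gives

$$\langle\Delta_k,U_2\rangle=-2u^{3/2}(y-hx)+O(h^5).\tag{22}$$

Among the remaining coordinates, $p_1,p_2,G_{11},G_{22}$ and $\zeta_1+\zeta_2$ are all $O(h^4)$. The last one obeys

$$v^+=\tfrac12v+u(1+\nu/2)+O(h^4).$$

For $m_j-1\le k<m_{j+1}-1$, Lemma 2(d) gives $\nu^+-\nu=O(h^2+2^{m_j-k}h^{3/2})$. Taking differences in the recurrence for $v$ then gives $v^+-v=O(h^4+(3/4)^{k-m_j}h^{7/2})$. Together with (20) and (21), this proves

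$$\|\Delta_k^2\|=O\big(h^4+(3/4)^{k-m_j}h^{7/2}\big).\tag{23}$$

Since $\nu=O(h^{3/2})$, the same estimates prove

$$Z^{(k)}-\bar Z=\sqrt2\,hU_0+O(h^2),\qquad\Delta_k=-\frac{h^3}{\sqrt2}\big(U_0+xU_1+yU_2+O(\sqrt h)\big).\tag{24}$$

By Lemma 2(a), the limit set of $(x,y)$ is the unit circle. Item 1 follows.

(ii) *Typical angles.* By Lemma 2(a), the indices with $|y|\ge h^{1/4}$ have density one. Within $h^{-1/2}$ steps of such an index, $|y|\ge h^{1/4}/2$. Hence $|x|\le1-h$ and $\beta_1,\beta_2>0$ throughout this stretch.

Apply Lemma 1 with $\Omega=\{\beta_1,\beta_2>0\}$. The extension $\widehat T$ is obtained by replacing $b_i$ with $\beta_i$ in (11). Equations (12) and (17) show that $\operatorname{Fix}(L)=\operatorname{span}\{U_0,U_1,U_2\}$. By Lemma 1 and (23),

$$\Pi\Delta_{k+1}^2=L\Pi\Delta_k^2+O(h^{9/2})$$

on the stretch. So $\Pi\Delta_k^2=O(h^{9/2})$ at its center.

Taking differences in (20) and (22) now yields

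$$\Delta_k^2=-\frac{h^4}{\sqrt2}\big(yU_1-xU_2+o(1)\big).$$

The leading term is orthogonal to that of $\Delta_k$. Hence $\theta_k\sim h/\sqrt2$, which is item 2.

(iii) *Spikes and ranks.* By (21) and (24), the $U_2$ component of the unit vector $\Delta_k/\|\Delta_k\|$ is

$$-(1+o(1))\frac{x^+-x}{\sqrt2\,h}+O(h).$$

In Lemma 2(c), $v_*=\sqrt{\pi h/2}$ and $\max\{\lambda/2,\,1/2-\lambda/4\}\ge1/3$. So at $k=m_j-1$ or $k=m_j$, this component changes by at least $(1-o(1))\sqrt{\pi h}/6$. The angle between two unit vectors is at least their distance, which proves the lower bound in item 3. The upper bound follows from (23).

At $k=m_j+1$, Lemma 2(c) gives $\nu=\Omega(h^{3/2})$, while $s/u=1+O(h^2)$. Thus $|c|>s>0$, so exactly one $\beta_i$ is negative and $X^{(k)}$ has rank $4$. Halfway between impacts, $x=o(1)$ and both $\beta_i$ are positive, so the rank is $3$. ∎

### 5.4 Nonexistence of a Limit Map

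We first identify the stalled cone. At $Z=\bar Z+tH$, the first-order part of $F$ is a seminorm of $H$ with kernel $\operatorname{span}\{U_0,U_1\}$. By (18), a stalled direction lies in this kernel. Conversely, for $H$ in the kernel we have $F^+=O(t^2)$ and $w_i^+=w_i+O(t^3)$. Therefore

$$\mathcal C(\bar Z)=\operatorname{span}\{U_0,U_1\}.$$

**Corollary 1 (No semialgebraic limit map).** *Along a trajectory from Theorem 1, let $H^{(k)}$ be the orthogonal projection of $Z^{(k)}-\bar Z$ onto $\mathcal C(\bar Z)$. Every semialgebraic map $\Phi:\mathcal C(\bar Z)\to\mathbb S^6$ satisfies*

$$\limsup_{k\to\infty}\frac{\|\Delta_k-\Phi(H^{(k)})\|}{\|\Delta_k\|}\ge\frac1{\sqrt2}.$$

*Equality holds for $\Phi(H)=-\frac14\|H\|^2H$.*

The map $\Phi$ need not be continuous or homogeneous.

*Proof.* A point of $\mathcal C(\bar Z)$ with $w_1,w_2>0$ is a semialgebraic function of $(u,y)$. For small $u>0$ and $|y|<1$, the condition $\langle\Phi,U_1\rangle\ge0$ is therefore determined by the signs of finitely many nonzero polynomials in $(u,y)$. After dividing out powers of $u$, none of them vanishes identically on $u=0$.

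Choose $y_*\in(-1,1)$ such that none vanishes at $(0,y_*)$. For $u>0$ and $(u,y)$ near this point, $\langle\Phi,U_1\rangle$ is either always nonnegative or always negative.

There are subsequences along which $(x,y)$ tends to each of the two points $(\pm\sqrt{1-y_*^2},\,y_*)$. By (24), $\langle\Delta_k,U_1\rangle/\|\Delta_k\|=-x/\sqrt2+o(1)$. On one of these subsequences, $\Phi$ has the wrong sign in this component. The limit superior is thus at least $\sqrt{(1-y_*^2)/2}$, and $y_*$ can be taken arbitrarily close to zero.

For the stated cubic map, $\Phi(H^{(k)})=-(h^3/\sqrt2)(U_0+o(1))$. Equality follows from (24). ∎

### 5.5 Discussion: Why the Oscillation Persists

To leading order, $b_1$ and $b_2$ are the multipliers of the constraints $r_3\ge r_1^2$ and $r_3\ge r_2^2$. Their sum decays like $1/k$. Their difference oscillates, and without impacts its amplitude would decay only like $k^{-3/4}$. Every swing therefore drives one multiplier to zero, which changes the rank and produces a spike.

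The oscillation is negligible in $Z^{(k)}-\bar Z$, but it carries half of $\|\Delta_k\|^2$. A model that discards it as a transient recovers only the mean drift.

## 6 Example II: Recurrent Spikes under Strict Complementarity

We now add four blocks that create a strictly complementary solution while keeping the oscillator.

**SDP data.** For $\mu>0$, retain $X_1,X_2,X_3$ from (SDP-I) and consider

$$\begin{gathered}\text{minimize }(X_3)_{22}+(X_4)_{22}+X_7,\qquad X\succeq0,\\ X_4=\begin{bmatrix}\mu(8r_1+8r_2+4r_5)&7\mu r_3\\7\mu r_3&r_6\end{bmatrix},\qquad X_{5,6}=1+r_1-r_2\pm r_5,\qquad X_7=2\mu r_3.\end{gathered}\tag{SDP-II}$$

Thus $C=(0,0,E,E,0,0,1)$. The primal solutions have $r_5\in[0,1]$ and all other parameters zero. Both Slater conditions hold, for the same reasons as before.

The solution with $r_5=1/2$ has rank $6$. It is complementary to the dual feasible matrix

$$\big(\tfrac\mu2E,\ \tfrac\mu2E,\ E,\ E,\ 0,\ 0,\ \tfrac12\big),$$

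which has rank $5$. Hence a strictly complementary pair exists. We work near the singular KKT point $\bar Z$ given by $r=0$ and $\bar S=C$.

**Theorem 2 (Recurrent spikes).** *There are absolute constants $K,\mu_0>0$ with the following property. For each $\mu\in(0,\mu_0]$, every neighborhood of $\bar Z$ contains a nonempty open set of block-diagonal initial points from which iteration (2) for (SDP-II) converges to $\bar Z$ and satisfies, for all large $k$:*

1. *$K^{-1}\le\mu k^2\|\Delta_k\|\le K$.*
2. *$N(k,\sqrt\mu/K)\ge1/(6\mu)$, and the rank of $X^{(j)}$ changes at least $1/(6\mu)$ times in $[k,2k)$.*
3. *$\theta_j\le K_\mu/k$ for all but a fraction $K\sqrt\mu$ of the indices in $[k,2k)$, where $K_\mu$ depends only on $\mu$.*

Given a sufficiently small $\vartheta$, take $\mu=K^2\vartheta^2$. The theorem and Proposition 1 then give

$$\frac1{6K^2}\,\vartheta^{-2}\le N(k,\vartheta)\le2\log(4K^2)\,\vartheta^{-2}\qquad\text{for all large }k.$$

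In this section, implied constants are absolute unless marked by $\mu$, and $o(1)$ refers to $\mu\to0$.

### 6.1 Coordinates and Drift

We keep the notation of §5.1. Equations (11), (12) and (14) remain valid, now with

$$W=(E,E,J,7\mu J,0,0,2\mu),\qquad\|W\|^2=4+102\mu^2.$$

Let $\mathcal V$ be spanned by

$$V_1=\partial_{r_1}X+\partial_{r_2}X,\qquad V_2=\partial_{r_1}X-\partial_{r_2}X,\qquad V_3=\partial_{r_5}X.$$

Here $\|V_2\|^2=12$, and $V_2$ is orthogonal to $V_1$ and $V_3$. The Gram matrix of $V_1,V_3$ is $\operatorname{diag}(4,2)+O(\mu^2)$.

Let $\mathcal Q$ be the coordinate projection onto the entries $(Z_1)_{12},(Z_2)_{12},(Z_4)_{11},Z_5,Z_6$. These entries support $\mathcal V$, and $\bar S$ and the other three generators of $\ker\mathcal A$ vanish on them. So (3) gives

$$\mathcal Q(Z^+-\bar Z)=\Pi_{\mathcal V}(Z-\bar Z+S)-(\mathcal Q-\Pi_{\mathcal V})S.\tag{25}$$

Define $w,d,\xi,q,\omega$ by

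$$\Pi_{\mathcal V}(Z-\bar Z)=wV_1+dV_2+\xi V_3,\qquad q=(Z_4)_{12},\qquad\omega=Z_7+1.$$

Put

$$a=\mu(16w+4\xi),\qquad B=\mu(7q+\omega),\qquad R=B+w^2,\qquad f=s-R.$$

The oscillator variables are now

$$h=\sqrt{2/3}\,w,\qquad x=c/R,\qquad y=\sqrt6\,d/R,\qquad\nu=\nu(x).$$

The drift will be governed by the quadratic field

$$\Gamma(w,q,\xi,\omega)=\big(4q^2-(7q+\omega)w,\ \ 7w^2-(16w+4\xi)q,\ \ 2q^2,\ \ 2w^2\big).$$

At $g_*=(1,1,-2,-2)$ we have $\Gamma(g_*)=-g_*$ and

$$A_*:=I+D\Gamma(g_*)=\begin{bmatrix}-4&1&0&-1\\-2&-7&-4&0\\0&4&1&0\\4&0&0&1\end{bmatrix}.$$

The characteristic polynomial of $A_*$ is $(z+1)(z^3+8z^2+21z+2)$. By the Routh–Hurwitz criterion, all its roots have negative real part. Lyapunov's equation therefore provides a norm $|\cdot|_*$ and a constant $c_*>0$ such that, for small $\tau>0$ and all $g\in\mathbb R^4$,

$$|(I+\tau A_*)g|_*\le(1-c_*\tau)|g|_*.\tag{26}$$

### 6.2 Reduction to the Oscillator

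Fix an integer $k_0\ge\mu^{-4}$. At iteration $k$, put

$$\kappa=k+k_0,\qquad t=1/(\mu\kappa)\le\mu^3,\qquad g=(w,q,\xi,\omega)/t.$$

Call an iterate near $\bar Z$ *regular* if $|g-g_*|_*\le\sqrt\mu$, if $|f|\le\mu t^2$, and if each of

$$\|G\|,\qquad|p_1|,\qquad|p_2|,\qquad|(Z_4)_{22}+1|,\qquad\|(\mathcal Q-\Pi_{\mathcal V})(Z-\bar Z)\|\tag{27}$$

is at most $5t^2$.

**Lemma 4 (Normal form for Example II).** *Let $\mu$ be small. Suppose that the iterate is regular, $x^2+y^2\le4$ and $\nu\le t$. Then the next iterate is regular, and*

$$\begin{aligned}y^+&=y-h\,\tilde b/R+\kappa^{-1}\big(-\tfrac23y+O(\sqrt\mu)\big),& h^+&=h+O(\mu t^2),\\ x^+&=\tilde b/R+hy^++\kappa^{-1}\big(x+O(\sqrt\mu)\big),& f^+&=\tfrac12f+O(\mu^2t^2).\end{aligned}\tag{28}$$

*Proof.* (i) *Projections.* The hypotheses give

$$R=(5+O(\sqrt\mu))\mu t,\qquad a=(8+O(\sqrt\mu))\mu t,\qquad|s|+|c|+|d|=O(\mu t).$$

They also give $w_{1,2}=w\pm d+O(t^2)$ and $(Z_4)_{11}=a+O(t^2)$. In particular, $\|Z-\bar Z\|=O(t)$.

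Apply (11) to $Z_1$, to $Z_2$, and to $-Z_4$ with its two indices exchanged. The small eigenvalue of $Z_4$ is $a+O(t^2)>0$. Up to $O(t^3)$, we obtain

$$(S_i)_{12}=-b_iw_i,\quad(S_i)_{22}=b_i,\quad\zeta_i=w_i^2-\beta_i,\quad(X_4)_{12}=aq,\quad(S_4)_{11}=q^2.$$

Also $S_5=S_6=X_7=0$, while $(S_i)_{11}$ and $(X_4)_{22}$ are $O(t^3)$. With the same error,

$$\langle S,V_1\rangle=-4(\bar bw+\tilde bd)+16\mu q^2,\quad\langle S,V_2\rangle=-4(\tilde bw+\bar bd),\quad\langle S,V_3\rangle=4\mu q^2.\tag{29}$$

Equations (3), (12) and (25) now give, again up to $O(t^3)$,

$$\begin{gathered}(2+51\mu^2)\eta=2\bar b-s+u-B+14\mu aq,\\ q^+=q-aq+7\mu\eta,\qquad\omega^+=\omega+2\mu\eta,\qquad s^+=\bar b-\eta+u,\\ d^+=d-\tfrac13(\tilde bw+\bar bd),\qquad c^+=\tilde b+2wd^+.\end{gathered}\tag{30}$$

(ii) *Drift.* We have $u=w^2+O(\mu^2t^2)$. By (14), $\bar b-s=\frac12R\nu+O(|f|)=O(\mu t^2)$. The first line of (30) therefore yields

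$$\eta=w^2+(\bar b-s)+\tfrac12f+O(\mu^2t^2)=w^2+O(\mu t^2).\tag{31}$$

By (25) and (29)–(31), the vector $(w,q,\xi,\omega)$ changes by $\mu\Gamma(w,q,\xi,\omega)+O(\mu^2t^2)$. Since $|g-g_*|^2=O(\mu)$, this means

$$g^+-g_*=(I+A_*/\kappa)(g-g_*)+O(\mu/\kappa).$$

For small $\mu$, (26) gives $|g^+-g_*|_*\le\sqrt\mu$. We also obtain $h^+=h+O(\mu t^2)$ and

$$R^+-R=-7\mu aq+51\mu^2\eta+O(t^3)=\big(-56+51+O(\sqrt\mu)\big)\mu^2t^2.\tag{32}$$

(iii) *Fast variables.* By (30) and (31), $s^+=s-f/2+O(\mu^2t^2)$. Together with (32), this gives the recurrence for $f$ and preserves the bound on $f$.

By (12), $\|G^+\|\le\frac12\|G\|+2t^2$. By (25), the last quantity in (27) is at most $\|\mathcal QS\|\le2t^2$ at the next iteration. The other three quantities in (27) become $O(t^3)$. So the next iterate is regular.

(iv) *Oscillator.* By (32), $R/R^+=1+(1+O(\sqrt\mu))/\kappa$. Also $\bar b=(5+O(\sqrt\mu))/\kappa$ and $\tilde b/R=x+O(t)$. Divide the last line of (30) by $R^+$, noting that $t^3/R=O(\mu/\kappa)$. This gives the recurrences for $x$ and $y$, where $-\frac23=1-\frac53$. ∎

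### 6.3 Proof of Theorem 2

(i) *Initial points.* Consider the point with $g=g_*$, $d=0$, $s=c=R$, and all quantities in (27) equal to zero. Its entries $\zeta_i$ are determined by (11), and it has $(x,y)=(1,0)$ and $f=0$.

All points in some neighborhood of it are regular, have $|f|<\mu^2t^2$, and satisfy (7) with $\varepsilon=1/(\kappa h)$. Taking $k_0$ large places this neighborhood arbitrarily close to $\bar Z$.

As long as Lemma 4 applies, (28) gives $f=O(\mu^2t^2)$, so $|f|/R=O(1/\kappa)$. By (14), $\tilde b/R=\psi(x)+O(1/\kappa)$, with no error when $|x|\le1-|f|/R$. Thus (28) verifies (6) if at each take-off we choose

$$\varepsilon=\frac1{\kappa h}=\big(\sqrt{3/2}+o(1)\big)\mu,\qquad\delta=\mu^{1/3},\qquad\gamma_1=-\tfrac23,\qquad\gamma_2=1.$$

Indeed, $\kappa$ changes by a factor $1+O(\mu)$ in $4/h$ steps, and admissibility implies $\nu\le t$. Lemmas 2 and 4 therefore apply indefinitely. In particular, $\|Z^{(k)}-\bar Z\|=O(t)\to0$.

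(ii) *Residual.* The increment of $\omega$ is $(2+o(1))\mu t^2$, which bounds $\|\Delta_k\|$ from below.

For the upper bound, the increments of $w,d,\xi,q,s,c$ are $O(\mu t^2)$ by (29)–(32). Hence so are those of $\zeta_1,\zeta_2$. The matrix $\mathcal QS$ consists of the single entry $q^2$ plus $O(\mu t^2)$. By (25), the increments of $\mathcal QZ$ are therefore $O(\mu t^2)$ after the first step. Next,

$$(v-2w^2)^+=\tfrac12(v-2w^2)+O(\mu t^2),$$

so eventually $v^+-v=O(\mu t^2)$. All remaining entries of $Z-\bar Z$ are $O(t^3)$ after the first step. Since $\mu t^2=1/(\mu\kappa^2)$, item 1 follows.

(iii) *Spikes and ranks.* Extend $U_2$ by zero blocks. From $\zeta_i=w_i^2-\beta_i+O(t^3)$ and (32),

$$\langle\Delta_k,U_2\rangle=-\sqrt2\,R(x^+-x)+O(\mu^2t^2).$$

Consider the ratio of this component to the seventh block $\omega^+-\omega$ of $\Delta_k$. Let $m$ be an impact. By Lemma 2(c), the ratio has modulus $\Theta(\sqrt\mu)$ at $m-1$. At $m+1$ its modulus is at most $1/2+o(1)$ times that value.

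By (ii), the seventh block of $\Delta_k/\|\Delta_k\|$ is bounded below by an absolute constant. On such unit vectors the ratio is a Lipschitz function. Hence $\theta_{m-1}+\theta_m=\Omega(\sqrt\mu)$.

At $m+1$ we have $\nu=\Omega(h\sqrt\varepsilon)$, whereas $|f|/R=O(\varepsilon h)$. So one $\beta_i$ is negative there, while both are positive in mid-flight. The other blocks have constant rank, so the rank of $X$ changes between consecutive impacts.

From one impact to the next, $\log\kappa$ increases by $(\pi\sqrt{3/2}+o(1))\mu$. Since $\log2/(\pi\sqrt{3/2})>1/6$, item 2 follows for small $\mu$.

(iv) *Between spikes.* Let $K_2$ be a large absolute constant. By Lemma 2(a), $|y|\ge K_2\sqrt\varepsilon$ implies $|x|\le1-\varepsilon$, and hence $\beta_1,\beta_2>0$. All but a fraction $O(\sqrt\mu)$ of the indices in $[k,2k)$ satisfy $|y|\ge2K_2\sqrt\varepsilon$. Since $y$ changes by $O_\mu(1/k)$ per step, $\beta_1,\beta_2>0$ within $\sqrt k$ steps of any such index $j$.

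Apply Lemma 1 on the set where $\beta_1$, $\beta_2$ and the small eigenvalue of $Z_4$ are positive. Within each block the eigenvalues are simple, so $T$ extends smoothly from this set. Along the stretch,

$$\Delta_{i+1}=L\Delta_i+O_\mu(k^{-3}).$$

Thus $\Pi\Delta_j=O_\mu(k^{-3})$, and

$$\Delta_j^2=(L-I)\Pi\Delta_j+O_\mu(k^{-3})=O_\mu(k^{-3}).$$

Dividing by $\|\Delta_j\|$ proves item 3. ∎

### 6.4 Discussion: Sparse Discontinuities and Recurrent Spikes

The discontinuities of $\phi(\bar Z;\cdot)$ lie in the null set where the null-space block of the direction is singular [1, §8]. In (SDP-II), the walls $\beta_i=0$ belong to that set to leading order. The trajectory returns to them after every half-period, because they close in like $1/k$ while the free oscillation decays like $k^{-5/6}$. The measure of the discontinuity set thus does not control the number of spikes. That number is limited by the loss of residual in (5).

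## 7 Future Directions

**Intermediate heights.** Is the bound on $N(k,\vartheta)$ attained on some fixed SDP for every scale $\vartheta=k^{-a}$ with $0<a<1/2$? Our constructions cover $a=1/4$ and the two endpoints.

**Vanishing heights under strict complementarity.** Theorem 2 changes the instance as $\vartheta$ decreases. We do not know whether one SDP with a strictly complementary solution can attain the bound along a sublinear trajectory with $\vartheta\to0$.

**Tall spikes.** The experiments in [1] contain spikes close to $\pi/2$. Can these recur forever along a sublinear trajectory?

**Averaged limit maps.** Corollary 1 concerns individual steps. It leaves room for a limit map that describes their averages at higher singularity degree.

## 8 Conclusion

During slow convergence, firm nonexpansiveness bounds the number of angles above $\vartheta$ by $O(\vartheta^{-2})$ per window. For ADMM on SDPs, this order is attained for every sufficiently small fixed $\vartheta$, even when a strictly complementary solution exists. At singularity degree two, one instance also attains it at the scales $k^{-1/4}$ and $k^{-1/2}$. On that instance, no semialgebraic limit map on the stalled cone describes the individual iterate differences.
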